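# A Short Convergence Proof for Inexact Proximal Point Methods in Quasiconvex Minimization on Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the convergence theorems of Baygorrea, Papa Quiroz and Maculan for two inexact proximal point algorithms on Hadamard manifolds. The objective is proper, lower semicontinuous and quasiconvex, and the subdifferential is contained in that of Clarke–Rockafellar or in the upper Dini one. A single monotone quantity shows, for both algorithms at once, that a nonterminating run converges whenever some point is at least as good as all the iterates. The limit is critical if, in addition, the objective is continuous on its domain and the proximal parameters do not tend to zero. Two of the original hypotheses turn out to be unnecessary for convergence.

**Keywords:** Proximal Point Method, Quasiconvex Function, Hadamard Manifolds, Error Criteria, Abstract Subdifferential.

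## 1 Introduction

Proximal methods adapt well to nonpositive curvature, because the law of cosines survives there as an inequality in the useful direction. This note concerns the problem

$$\min_{x\in M} f(x), \tag{1.1}$$

where $M$ is a finite-dimensional Hadamard manifold and $f:M\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and quasiconvex.

Ferreira and Oliveira [7] analyzed the exact proximal point method for convex $f$. Papa Quiroz and Oliveira [9, 10] treated quasiconvex $f$ by measuring distances to the points of

$$U:=\{z\in M : f(z)\le \inf_k f(x^k)\}, \tag{1.2}$$

where $\{x^k\}$ is the sequence of iterates. This set contains every minimizer.

Baygorrea, Papa Quiroz and Maculan [3] then introduced two inexact algorithms. The first, HMIP1, has summable errors subject to a further condition of Eckstein's type [6]. The second, HMIP2, has the square-summable relative errors of Tang and Huang [13]. The main result of [3], stated there as Theorems 5.1–5.5, is that both algorithms converge when $U\neq\emptyset$, and that the limit is critical under regularity assumptions. The proof in [3] is the only one we know in this generality. It uses quasi-Fejér theory for HMIP1 and an infinite product estimate for HMIP2, and it refers to [9] and [13] for the final convergence steps.

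We prove all five statements together as Theorem 5.1. The outline is the classical one of [7, 9]: descent, a distance estimate, and a cluster point. Three things shorten it.

- **Descent is strict.** If two consecutive values were equal, the earlier iterate would be a local minimizer and the algorithm would have stopped. So $U$ lies strictly below every iterate. This removes the case distinction and the approximation from inside sublevel sets in [3, Proposition 5.1].

- **Only strict sublevel sets are needed.** For these, the subgradient inequality follows for both subdifferentials by aiming geodesics at one fixed point. The continuity assumed in [3] for the Clarke–Rockafellar case is not used.

- **One monotone quantity serves both algorithms.** If $\tau_k$ is the tail of a suitable error series and $z\in U$, then
$$\frac{1+d^2(x^k,z)}{1-\tau_k}$$
is eventually nonincreasing. This replaces both analyses in [3]. It requires no Eckstein condition, no lemma on perturbed sequences, and no prior proof that the steps tend to zero.

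The ingredients have precedents. Lemma 3.1 is a manifold version of a property studied by Aussel [1], and Lemma 3.2 is Clarke's upper semicontinuity argument [5]. For monotone vector fields, Bento, Ferreira and Papa Quiroz [4, Lemma 11] absorb absolute and relative errors by Young's inequality, as we do, and then study two recurrences. For convex functions with relative errors, Louzeiro, Serra and Vieira [8, Lemma 10] complete the same square. Neither paper covers quasiconvex objectives. Correcting a sequence by a tail to make it monotone is the standard device behind lemmas such as those of Polyak [11, Section 2.2]. None of these results is assumed below; we quote only textbook geometry.

Section 2 lists that geometry, and Section 3 proves the two lemmas on subgradients. Section 4 describes the algorithm and establishes strict descent. Section 5 contains the convergence theorem, and Section 6 concludes.

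## 2 Basic Facts on Hadamard Manifolds

Throughout, $M$ is a complete, simply connected, finite-dimensional Riemannian manifold of nonpositive sectional curvature, with distance $d$. The following facts can be found in Sakai [12].

Closed bounded subsets of $M$ are compact. Each map $\exp_x:T_xM\to M$ is a diffeomorphism. The vector $\exp_x^{-1}z$ depends smoothly on $(x,z)$ and has norm $d(x,z)$. The function $\frac12d^2(\cdot,z)$ is smooth and convex, with gradient $-\exp_x^{-1}z$ at $x$. The comparison form of the law of cosines reads

$$\|a-b\|\le d(\exp_x a,\exp_x b),\qquad a,b\in T_xM. \tag{2.3}$$

We write $\operatorname{dom}f$ for the set where $f$ is finite. The function $f$ is *quasiconvex* if

$$f(\exp_u(t\exp_u^{-1}z))\le\max\{f(u),f(z)\},\qquad u,z\in M,\quad t\in[0,1]. \tag{2.4}$$

## 3 Abstract Subdifferentials on Hadamard Manifolds

We use the definitions of [3], which adapt those of Aussel, Corvellec and Lassonde [2].

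**Definition 3.1** *An abstract subdifferential assigns to each lower semicontinuous $f$ and each $x\in M$ a set $\partial f(x)\subset T_xM$, empty for $x\notin\operatorname{dom}f$, subject to three rules:*

a. *for convex $f$, it is the subdifferential of convex analysis;*

b. *$0\in\partial f(x)$ at every local minimizer $x\in\operatorname{dom}f$;*

c. *$\partial(f+h)(x)\subset\partial f(x)+\partial h(x)$ if $h$ is convex, continuous and $\partial$-differentiable at $x$, the last condition meaning that $\partial h(x)$ and $\partial(-h)(x)$ are nonempty.*

Fix $x\in\operatorname{dom}f$. Let $A_u:=(D\exp_x)_{\exp_x^{-1}u}$. This is an isomorphism $T_xM\to T_uM$ depending smoothly on $u$, and $A_x$ is the identity. For $u\in\operatorname{dom}f$, $t>0$ and $w\in T_xM$, put

$$Q(u,t,w):=\frac{f(\exp_u(tA_uw))-f(u)}{t}.$$

The upper Dini, Clarke–Rockafellar and Clarke derivatives are, respectively,

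$$\begin{aligned}
f^{D^+}(x,w)&=\limsup_{t\searrow0}Q(x,t,w),\\
f^{\uparrow}(x,w)&=\sup_{\rho>0}\ \limsup_{\substack{u\to x,\ f(u)\to f(x)\\ t\searrow0}}\ \inf_{\|w'-w\|<\rho}Q(u,t,w'),\\
f^{\circ}(x,w)&=\limsup_{u\to x,\ t\searrow0}Q(u,t,w).
\end{aligned}$$

The last is used only for $f$ Lipschitz near $x$. The sets $\partial^{D^+}f(x)$, $\partial^{CR}f(x)$ and $\partial^\circ f(x)$ consist of the vectors $g\in T_xM$ for which $\langle g,w\rangle$ is at most the corresponding derivative, for every $w$.

A vector belongs to the limiting subdifferential $\partial^{Lim}f(x)$ if it is the limit of the parallel transports to $x$ of vectors $g^k\in\partial f(x^k)$, where $x^k\to x$ and $f(x^k)\to f(x)$. For the zero vector, the condition on the transports is simply $\|g^k\|\to0$.

Our standing assumptions are the following.

**(A1)** $f$ is proper, lower semicontinuous and quasiconvex.

**(A2)** $\partial$ is an abstract subdifferential with $\partial\subset\partial^{D^+}$ or $\partial\subset\partial^{CR}$.

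These are implied by (H1) and (H2) of [3], which also require $f$ to be bounded below and, in the Clarke–Rockafellar case, continuous.

**Lemma 3.1** *Assume* (A1) *and* (A2). *If $g\in\partial f(x)$ and $f(z)<f(x)$, then $\langle g,\exp_x^{-1}z\rangle\le0$.*

**Proof.** Put $w_u:=A_u^{-1}\exp_u^{-1}z$, so that $w_u\to w_x=\exp_x^{-1}z$ as $u\to x$. For $u\in\operatorname{dom}f$ near $x$, lower semicontinuity gives $f(z)<f(u)$. Hence $Q(u,t,w_u)\le0$ for $0<t\le1$, by (2.4).

The choice $u=x$ gives $f^{D^+}(x,w_x)\le0$. For each $\rho>0$, the choice $w'=w_u$ is admissible once $u$ is near $x$, which gives $f^\uparrow(x,w_x)\le0$. Now apply (A2). ∎

**Lemma 3.2** *Assume* (A2), *and let $f$ be Lipschitz near $\bar x$. If $x^k\to\bar x$, $g^k\in\partial f(x^k)$ and $\|g^k\|\to0$, then $0\in\partial^\circ f(\bar x)$.*

**Proof.** Work in a chart around $\bar x$ on which $f$ is Lipschitz, and fix a coordinate vector $w$. At any point $x$ of the chart, $\exp_u(tA_uw)=u+tw+o(t)$ as $(u,t)\to(x,0)$. Therefore

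$$f^\circ(x,w)=\limsup_{u\to x,\ t\searrow0}\frac{f(u+tw)-f(u)}{t}.$$

This quotient does not involve $x$, so its upper limit is upper semicontinuous in $x$. The definitions give $f^{D^+}\le f^\circ$ and $f^\uparrow\le f^\circ$. Thus, by (A2),

$$f^\circ(\bar x,w)\ge\limsup_k f^\circ(x^k,w)\ge\lim_k\langle g^k,w\rangle_{x^k}=0.\qquad∎$$

## 4 The Algorithm and Its Descent Property

Given parameters $\lambda_k>0$, the general scheme of [3] for problem (1.1) is as follows.

**HMIP Algorithm.**

*Initialization:* Choose $x^0\in M$ and let $k=1$.

*Iterative step:* Find $x^k\in M$ and $\epsilon^k\in T_{x^k}M$ with

$$\epsilon^k\in\lambda_k\partial f(x^k)-\exp_{x^k}^{-1}x^{k-1}, \tag{4.5}$$

$$d(\exp_{x^k}\epsilon^k,x^{k-1})\le\max\{\|\epsilon^k\|,\,d(x^k,x^{k-1})\}. \tag{4.6}$$

*Stopping rule:* Stop if $x^k=x^{k-1}$ or $0\in\partial f(x^k)$. If neither holds, increase $k$ and repeat.

As in [3], the convergence analysis concerns runs that never stop, which we call *infinite*. We write

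$$v^k:=\exp_{x^k}^{-1}x^{k-1},\qquad g^k:=\frac{v^k+\epsilon^k}{\lambda_k}.$$

In an infinite run, $v^k\ne0$, $g^k\in\partial f(x^k)$ and $0\notin\partial f(x^k)$ for all $k\ge1$.

**Proposition 4.1** *Under* (A1) *and* (A2), *every infinite run satisfies $f(x^0)\ge f(x^1)>f(x^2)>\cdots$.*

**Proof.** By (2.3) and (4.6), $\|\epsilon^k-v^k\|^2\le\|\epsilon^k\|^2+\|v^k\|^2$. So $\langle\epsilon^k,v^k\rangle\ge0$, and hence $\langle g^k,v^k\rangle>0$. By continuity, $\langle g^k,\exp_{x^k}^{-1}y\rangle>0$ for all $y$ in a neighborhood of $x^{k-1}$. Lemma 3.1 shows that $f\ge f(x^k)$ on this neighborhood.

In particular, $f(x^{k-1})\ge f(x^k)$. Equality would make $x^{k-1}$ a local minimizer, so that $0\in\partial f(x^{k-1})$. The stopping rule excludes this for $k\ge2$. ∎

**Remark 4.1** The existence of iterates is not used below, but we recall the argument of [3, Theorem 4.1]. Suppose that $f$ is also bounded below and that $h:=d^2(\cdot,x^{k-1})/(2\lambda_k)$ is $\partial$-differentiable. The coercive, lower semicontinuous function $f+h$ has a minimizer $x^k$. Definition 3.1 gives $0\in\partial f(x^k)-v^k/\lambda_k$, so (4.5) and (4.6) hold with $\epsilon^k=0$.

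The $\partial$-differentiability of $h$ is taken for granted in [3]. It holds whenever gradients of smooth functions are subgradients, as they are for the Fréchet, Dini and Clarke–Rockafellar subdifferentials. The axioms alone do not suffice. On $\mathbb R$, the slopes of affine minorants that touch the graph locally define a subdifferential satisfying (A2). With $f=\arctan$ and $x^0=\lambda_1=1$, inclusion (4.5) then forces $x^1<0$ and $\epsilon^1<0<v^1$, which violates (4.6).

## 5 The Two Variants and Their Convergence

### 5.1 Error Criteria

**HMIP1 Algorithm.** This is HMIP with

**(B1)** $\sum_k\|\epsilon^k\|<+\infty$;

**(B2)** $\sum_k|\langle\epsilon^k,\exp_{x^k}^{-1}z\rangle|<+\infty$ for every $z\in U$.

**HMIP2 Algorithm.** This is HMIP with

**(C1)** $\|\epsilon^k\|\le\eta_k\,d(x^k,x^{k-1})$;

**(C2)** $\sum_k\eta_k^2<+\infty$.

Condition (B1) alone implies the following criterion, and so does the pair (C1), (C2):

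$$\textbf{(E)}\qquad \sum_{k\ge1}\delta_k<+\infty,\qquad\text{where }\ \delta_k:=\min\left\{\|\epsilon^k\|,\ \frac{\|\epsilon^k\|^2}{\|v^k\|^2}\right\}.$$

### 5.2 Convergence Results

**Theorem 5.1** *Assume* (A1) *and* (A2). *Let $\{x^k\}$ be an infinite run of* HMIP *satisfying* (E), *for instance an infinite run of* HMIP1 *or* HMIP2, *and suppose that $U\ne\emptyset$. Then:*

i. *$\{x^k\}$ converges to a point $\bar x\in U$.*

ii. *If $\limsup_k\lambda_k>0$ and $f$ is continuous on $\operatorname{dom}f$, then $0\in\partial^{Lim}f(\bar x)$.*

iii. *If $\limsup_k\lambda_k>0$ and $f$ is Lipschitz near $\bar x$, then $0\in\partial^\circ f(\bar x)$.*

**Proof.** i. Take $z\in U$ and $k\ge1$, and put $w:=\exp_{x^k}^{-1}z$ and $r:=\|w\|=d(x^k,z)$. Proposition 4.1 gives $f(z)\le f(x^{k+1})<f(x^k)$, so $\langle v^k+\epsilon^k,w\rangle\le0$ by Lemma 3.1. Together with (2.3), this yields

$$d^2(x^{k-1},z)\ \ge\ \|w-v^k\|^2\ \ge\ r^2+\|v^k\|^2-2\|\epsilon^k\|r\ \ge\ r^2-\delta_k(1+r^2).$$

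The last step uses $2r\le1+r^2$ if $\delta_k=\|\epsilon^k\|$, and $2\|\epsilon^k\|r\le\|v^k\|^2+\delta_kr^2$ otherwise. Adding $1$, we get

$$(1-\delta_k)\big(1+d^2(x^k,z)\big)\le1+d^2(x^{k-1},z). \tag{5.7}$$

Let $\tau_k:=\sum_{j>k}\delta_j$, which tends to $0$, and fix $k_0$ with $\tau_{k_0}<1$. Since $(1-\delta_k)(1-\tau_k)\ge1-\tau_{k-1}$, inequality (5.7) shows that, for every $z\in U$,

$$\Phi_k(z):=\frac{1+d^2(x^k,z)}{1-\tau_k}\quad\text{is nonincreasing for }k\ge k_0.$$

As $U\ne\emptyset$, the sequence $\{x^k\}$ is bounded and has a cluster point $\bar x$. Lower semicontinuity and Proposition 4.1 give $\bar x\in U$. The monotone sequence $\Phi_k(\bar x)$ has a subsequence tending to $1$, so it tends to $1$. Hence $x^k\to\bar x$.

ii and iii. By part i, $\|v^k\|=d(x^k,x^{k-1})\to0$. Consequently $\|\epsilon^k\|\le\max\{\delta_k,\sqrt{\delta_k}\,\|v^k\|\}\to0$. Thus $\|g^k\|\to0$ along any subsequence on which $\lambda_k$ is bounded away from $0$.

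In case ii we also have $f(x^k)\to f(\bar x)$, because $\bar x$ and the $x^k$ with $k\ge1$ lie in $\operatorname{dom}f$. So $0\in\partial^{Lim}f(\bar x)$ by definition. In case iii, apply Lemma 3.2 to the subsequence. ∎

**Remark 5.1** The condition $U\ne\emptyset$ is a standing assumption in [3], imposed at the end of Section 4 there. Part i therefore contains Theorem 5.1 of [3], part ii contains its Theorems 5.2 and 5.4, and part iii contains its Theorems 5.3 and 5.5. If $U=\emptyset$, Proposition 4.1 shows that $f(x^k)\to\inf_Mf$, and lower semicontinuity shows that $\{x^k\}$ has no cluster point.

## 6 Conclusion and Future Work

The convergence of both algorithms of [3] reduces to strict descent and the single estimate (5.7). Convergence requires neither condition (B2) nor the continuity clause of (H2), and criterion (E) lets each iteration pass either the absolute or the relative error test. For criticality, the positive lower bound on $\lambda_k$ is needed only along a subsequence.

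The argument relies on the summability of $\delta_k$, so it does not cover a constant relative tolerance. For convex objectives, [8] allows such a tolerance by adding a projection step, under a convexity assumption on the separating sets. A quasiconvex counterpart would be a natural next step.
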